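# PARTITION INEQUALITIES: SEPARATION WITH $O(n\log n)$ MINIMUM CUTS, AND ROUNDING WITH A FIXED PRIME-POWER DENOMINATOR

Claude

*Autonomous unpublished manuscript*

For a graph with $n$ nodes and nonnegative edge weights, a partition inequality requires the edges between the $p$ parts of a node partition to weigh at least $ap+b$. Baïou, Barahona and Mahjoub separated these inequalities with $O(n^3)$ minimum cuts. We give a deterministic, strongly polynomial algorithm that uses $O(n\log n)$. It rests on the fact that every Gomory–Hu tree displays one of the parts of some optimal partition. For rational data we also separate the rounded inequalities, with right-hand side $\lceil ap+b\rceil$, in polynomial time when the denominator of $a$ is a fixed prime power. This covers the right-hand side $\lceil kp/2\rceil$ arising for $k$-edge connected subgraphs. If the denominator is part of the input, the problem is NP-complete.

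**1. Introduction.** Consider a graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and a weight vector $x\ge0$. For a family $\mathcal P$ of disjoint nonempty node sets, let $\delta(\mathcal P)$ consist of the edges that join two different members of $\mathcal P$. We write $x(F)$ for the weight of an edge set $F$, $x(A,B)$ for the weight of the edges between disjoint node sets $A$ and $B$, and $d(A)$ for $x(A,V\setminus A)$.

The *partition inequalities* with parameters $a$ and $b$ are

$$x(\delta(\mathcal P))\ge a|\mathcal P|+b, \tag{1.1}$$

where $\mathcal P$ ranges over the partitions of $V$ with at least two parts. A cutting plane algorithm that uses them has to *separate* them, that is, find one violated by $x$ or conclude that all hold. For any $b$, this is achieved by solving

$$\text{minimize } x(\delta(\mathcal P))-a|\mathcal P|\quad\text{subject to } |\mathcal P|\ge2. \tag{1.2}$$

For $a\le0$ a minimum cut solves (1.2). For $a>0$ and $b\le-a$, the one-part partition satisfies (1.1), so the constraint $|\mathcal P|\ge2$ can be dropped. Cunningham (1985) handled this case with $m$ minimum $s$–$t$ cuts, and Barahona (1992) with $n$. Baïou, Barahona and Mahjoub (2000) solved (1.2), and hence the case $b>-a$, with $O(n^3)$ minimum cuts, by way of the algorithm of Queyranne (1995). Our first result brings this case within a logarithmic factor of Barahona's bound.

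**THEOREM 1.3.** *For arbitrary weights $x\ge0$ and any $a$, problem (1.2) can be solved by a deterministic, strongly polynomial algorithm with at most $3n\log_2n+4n$ minimum $s$–$t$ cuts. Each is computed in a network with at most $n+1$ nodes and $O(m+n)$ arcs.*

We know of no earlier deterministic algorithm for (1.2) with a subquadratic number of minimum cuts. Related work includes the theory of crossing submodular functions of Frank and Tardos (1988), and the versions with terminals studied by Barahona and Kerivin (2004) and Bérczi et al. (2025). Chandrasekaran and Sagar (2026) recently gave a randomized algorithm with logarithmically many maximum flows for the problem in which the one-part partition is allowed. That covers $b\le-a$. Theorem 1.3 keeps the constraint $|\mathcal P|\ge2$, and we make no claim about the best randomized running time.

For integer vectors $x$, inequality (1.1) can be strengthened to

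$$x(\delta(\mathcal P))\ge\lceil a|\mathcal P|+b\rceil. \tag{1.4}$$

The main example has $a=k/2$ and $b=0$ with $k$ odd, and comes from $k$-edge connected subgraphs. Grötschel et al. (1995) separated it heuristically. Baïou et al. (2000, §8) could only approximate it, by ignoring the rounding, and we have not found an exact polynomial algorithm in later work. Our second result extends their separation theorem to a class of right-hand sides that contains this one.

**THEOREM 1.5.** *Let $q$ be a prime power, let $x\ge0$ be rational, and let $\beta(2),\dots,\beta(n)$ be rational numbers with*

$$\beta(p-q)+\beta(p+q)\ge2\beta(p)\quad\text{for } q+2\le p\le n-q. \tag{1.6}$$

*Then $x(\delta(\mathcal P))-\beta(|\mathcal P|)$ can be minimized over the partitions with $|\mathcal P|\ge2$, deterministically, in time $n^{O(q)}$ times a polynomial in the input length. In particular, (1.4) can be separated within this time for all rational $a,b$ such that $qa$ is an integer.*

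Under the Exponential Time Hypothesis, the exponent $O(q)$ cannot be replaced by $o(q)$.

In §2 we recall the method for $b\le-a$, which serves as a subroutine. Section 3 relates (1.2) to Gomory–Hu trees, and §4 completes the proof of Theorem 1.3. Sections 5 and 6 prove Theorem 1.5. Section 7 contains the hardness result, and §8 the consequences for network design.

**2. The case $b\le-a$.** In §§2–4 we assume $a>0$ and scale $x$ so that $a=1$. Put $\varphi(\mathcal P)=x(\delta(\mathcal P))-|\mathcal P|$. For $W\subseteq V$, let $h(W)$ be the minimum of $\varphi$ over all partitions of $W$, including the one with a single part, and let $h(\emptyset)=0$. A minimizer is called a *best partition* of $W$.

The case $b\le-a$ amounts to finding a best partition of $V$, and this can be done one node at a time. The next lemma is known: see Barahona (1992), Lemma 3.3 of Baïou et al. (2000), and Anglès d'Auriac et al. (2002). We prove it in the form that we need.

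**LEMMA 2.1.** *Given a best partition $\mathcal Q$ of $W$ and a node $v\notin W$, a best partition of $W\cup\{v\}$ can be found with one minimum cut and $O(m+n)$ other operations. The network has at most $n+1$ nodes and $O(m+n)$ arcs.*

PROOF. The optimality of $\mathcal Q$ has two consequences. If one of its parts is divided into $j$ sets, the edges between these sets weigh at least $j-1$. Also, the edges between any $j\ge1$ of its parts weigh at most $j-1$.

Take a best partition $\mathcal P$ of $W\cup\{v\}$ with the fewest parts. If a part of $\mathcal Q$ met $j\ge2$ parts of $\mathcal P$, the first property would let us merge these $j$ parts without increasing $\varphi$. So each part of $\mathcal Q$ lies within a part of $\mathcal P$. By the second property, the parts of $\mathcal P$ that avoid $v$ can be broken into parts of $\mathcal Q$ without increasing $\varphi$. Thus we only have to choose the parts of $\mathcal Q$ that are merged with $v$.

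Let $H$ be obtained from the subgraph induced by $W\cup\{v\}$ by shrinking each part of $\mathcal Q$ and deleting loops. We must minimize $|Y|-x(\gamma(Y))$ over the node sets $Y$ of $H$ with $v\in Y$, where $\gamma(Y)$ is the set of edges of $H$ inside $Y$. Let $d_H$ be the cut function of $H$ and put $\eta(u)=2-d_H(\{u\})$. Then

$$2|Y|-2x(\gamma(Y))=d_H(Y)+\sum_{u\in Y}\eta(u).$$

Take $v$ as the source and add a sink $t$. Replace each edge $e$ of $H$ by two opposite arcs of capacity $x(e)$. For $u\ne v$, add an arc $(u,t)$ of capacity $\eta(u)$ if $\eta(u)\ge0$, and an arc $(v,u)$ of capacity $-\eta(u)$ otherwise. The capacity of the cut with source side $Y$ differs from the expression above by a constant. □

We call this operation *inserting* $v$.

**3. The case $b>-a$.** Baïou et al. observed that (1.2) is easy once a single part $X$ of an optimal partition is known, since a best partition of $V\setminus X$ completes it. We show that $X$ can be taken from a short list.

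A *Gomory–Hu tree* is a tree $T$ on $V$ such that, for each of its edges $uv$, the two components of $T-uv$ form a minimum $u$–$v$ cut of $G$. Gomory and Hu (1961) construct one with $n-1$ minimum cuts. We call the node sets of the two components the *sides* of $uv$, and their common $d$-value the *value* of $uv$. Every cut separates the ends of some tree edge, so the least value of a tree edge is the weight $\kappa$ of a minimum cut of $G$. The use of such a tree as a list of candidates goes back to Padberg and Rao (1982).

**THEOREM 3.1.** *Let $T$ be any Gomory–Hu tree. Some optimal solution of (1.2) has a part that is a side of an edge of $T$.*

PROOF. If the optimal value is $\kappa-2$, take the two sides of a tree edge of value $\kappa$. Assume then that the optimal value is smaller. Let $\mathcal P$ be an optimal solution whose number of parts $p$ is as large as possible. Then $p\ge3$.

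We have $\kappa<2$, because otherwise $\varphi(\mathcal P)\ge p(\kappa/2-1)\ge\kappa-2$. Hence $\varphi(\mathcal P)<0$, that is,

$$x(\delta(\mathcal P))<p. \tag{3.2}$$

Comparing $\mathcal P$ with the partitions obtained by dividing or merging parts gives two properties.

(A) If a part is divided into $j\ge2$ nonempty sets, the edges between these sets weigh more than $j-1$.

(B) If $1\le j<p$, the edges between any $j$ parts weigh at most $j-1$.

We shall also use that a family $\mathcal A$ of disjoint sets with union $A$ satisfies

$$\sum_{S\in\mathcal A}d(S)=2x(\delta(\mathcal A))+d(A). \tag{3.3}$$

Call a tree edge and its sides *light* if its value is less than 2. Say that $X$ *splits* $S$ if both $S\cap X$ and $S\setminus X$ are nonempty. By (A), a light side splits at most one part. A light edge exists because $\kappa<2$, and one of its sides must contain a whole part.

Choose a light side $X$ that contains a whole part and is minimal under inclusion with this property. We shall prove that $X$ is a part. Let $uv$ be its tree edge, with $u\in X$. Let $S_1,\dots,S_j$ be the parts contained in $X$, so that $1\le j<p$, and let $A$ be their union. The set $W=X\setminus A$ is either empty or a proper subset of one further part $S_0$.

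*Claim 1. One of $S_1,\dots,S_j$ has $d(S_i)<2$.*

Put $w=x(\delta(\{S_1,\dots,S_j\}))$. By (B), $w\le j-1$. It suffices to show that

$$w+d(A)<j+1, \tag{3.4}$$

since (3.3) then gives $\sum_{i=1}^j d(S_i)<2j$.

If $W=\emptyset$, then $d(A)=d(X)<2$ and (3.4) holds. If $W\ne\emptyset$ and $p=j+1$, then $w+d(A)=x(\delta(\mathcal P))$, and (3.4) is (3.2).

Suppose that $W\ne\emptyset$ and $p>j+1$. Property (B), applied to $S_0,\dots,S_j$, gives $w+x(A,S_0)\le j$. The set $B=V\setminus(A\cup S_0)$ is disjoint from $X$, so

$$x(A,B)+x(W,S_0\setminus W)\le d(X)<2.$$

The second term exceeds 1 by (A), and hence $x(A,B)<1$. As $d(A)=x(A,S_0)+x(A,B)$, we obtain (3.4). This proves Claim 1.

Let $U$ be the set of nodes reachable from $u$ in $T$ without using a light edge. Then $U\subseteq X$. No set $S$ with $d(S)<2$ splits $U$, because it would separate the ends of a tree edge of value at least 2.

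Let $Y_1,\dots,Y_l$ be the node sets of the components of the subgraph of $T$ induced by $X\setminus U$. Each $Y_i$ is a side of a light edge $y_iu_i$ with $y_i\in Y_i$ and $u_i\in U$. By the minimality of $X$, the set $Y_i$ contains no whole part, so it splits every part that it meets. It therefore meets only one part, and is a proper subset of that part.

*Claim 2. Every part contained in $X$ meets $U$.*

Suppose that a part $S\subseteq X$ avoids $U$. Then $S$ is the union of at least two of the sets $Y_i$, say $Y_1,\dots,Y_t$. Since $S$ separates $y_1$ from $u_1$, we have $d(Y_1)\le d(S)$. The sets $Y_2,\dots,Y_t$ are light, so

$$\sum_{i=1}^t d(Y_i)<d(S)+2(t-1).$$

By (A) and (3.3), the same sum is greater than $d(S)+2(t-1)$. This contradiction proves Claim 2.

By Claim 1 we may assume that $d(S_1)<2$. The part $S_1$ meets $U$ and cannot split it, so $U\subseteq S_1$. Claim 2 now gives $j=1$. Since $S_1$ separates $u$ from $v$, we have $d(X)\le d(S_1)$.

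If $W$ were nonempty, we would get

$$d(X)-d(S_1)=x(W,V\setminus X)-x(W,S_1)\ge x(W,S_0\setminus W)-x(S_0,S_1)>0.$$

Indeed, $x(W,S_0\setminus W)>1$ by (A), and $x(S_0,S_1)\le1$ by (B), which applies because $p\ge3$. Hence $W=\emptyset$ and $X=S_1$. □

It follows that the optimal value of (1.2) is

$$\min\{d(X)-1+h(V\setminus X)\mid X\text{ is a side of an edge of }T\}. \tag{3.5}$$

**4. Evaluating the sides of the tree.** To use (3.5) we need a best partition of each of the $2(n-1)$ sides. Treating them separately would take $n(n-1)$ insertions. We share the work by a standard divide-and-conquer scheme.

Root $T$ and list its nodes in depth-first preorder. The sides that avoid the root are then intervals of the list. They form a family $\mathcal I$ in which any two members are disjoint or nested, and the remaining sides are their complements.

The procedure below receives an interval $J$ and a best partition $\mathcal Q$ of $V\setminus J$. The first call has $J=V$ and $\mathcal Q=\emptyset$.

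**Algorithm 1.**

*Step 0.* If $J=\emptyset$, return. Otherwise take a middle node $v$ of $J$, so that the intervals $J'$ and $J''$ of $J$ before and after $v$ each have at most $|J|/2$ nodes. Let $I_1\subset\dots\subset I_t$ be the members $I$ of $\mathcal I$ with $v\in I\subseteq J$. If there are none, go to Step 3.

*Step 1.* Starting from the empty partition, insert the nodes of $I_1$, then those of $I_2\setminus I_1$, and so on. Record the best partitions of $I_1,\dots,I_t$.

*Step 2.* Starting from a copy of $\mathcal Q$, insert the nodes of $J\setminus I_t$, then those of $I_t\setminus I_{t-1}$, and so on down to $I_2\setminus I_1$. Record the best partitions of $V\setminus I_t,\dots,V\setminus I_1$.

*Step 3.* Insert the nodes of $J\setminus J'$ into a copy of $\mathcal Q$, and call the procedure for $J'$ with the resulting partition. Do the same for $J''$.

**LEMMA 4.1.** *Algorithm 1 finds a best partition of every side with at most $3n(1+\log_2n)$ insertions.*

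PROOF. An interval $I\subseteq J$ either contains $v$ or lies within $J'$ or $J''$. So every member of $\mathcal I$ is treated in Steps 1 and 2 of some call.

For nonempty $J$, Steps 1, 2 and 3 make at most $|J|$, $|J|-1$ and $|J|+1$ insertions respectively, not counting the recursive calls. The intervals $J$ at one depth of the recursion are disjoint, so each depth accounts for at most $3n$ insertions. At most $1+\log_2n$ depths have a nonempty interval. □

PROOF OF THEOREM 1.3. Construct $T$ with $n-1$ minimum cuts. If $a\le0$, return the sides of an edge of least value. Otherwise scale so that $a=1$, run Algorithm 1, and choose $X$ attaining (3.5). By Theorem 3.1, the set $X$ together with the recorded partition of $V\setminus X$ is optimal. Lemmas 2.1 and 4.1 bound the number and the size of the networks. Each capacity is a signed sum of scaled input weights and possibly the constant 2, so the algorithm is strongly polynomial. □

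With the $O(nm)$ maximum flow bound of Orlin (2013), the running time on a connected graph is $O(n^2m\log n)$.

**5. Rounded right-hand sides.** From now on the data are rational and $a$ is no longer normalized. Given integers $q\ge1$ and $2\le r\le n$, consider

$$\text{minimize } x(\delta(\mathcal P))-a|\mathcal P|\quad\text{subject to } |\mathcal P|\in\{r,r+q,r+2q,\dots\}. \tag{5.1}$$

Theorem 1.5 reduces to this problem. Fix $r\in\{2,\dots,q+1\}$ with $r\le n$. By (1.6), the restriction of $\beta$ to $r,r+q,\dots$ is the maximum of at most $n$ affine functions. These are the lines through consecutive points $(p,\beta(p))$, or a constant if there is only one point. For each such function $ap+b$ we solve (5.1) and subtract $b$. The least result, over all $r$ and all these functions, is the minimum of $x(\delta(\mathcal P))-\beta(|\mathcal P|)$, and the corresponding partition attains it.

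We first show that the optimal solutions of (5.1) are nearly optimal for an unconstrained problem. Define

$$L(\lambda)=\min\{x(\delta(\mathcal Q))-\lambda|\mathcal Q|\},$$

where $\mathcal Q$ ranges over all partitions of $V$, including $\{V\}$. This function is concave and piecewise linear, with slope $-1$ for $\lambda<0$ and slope $-n$ for large $\lambda$. Its breakpoints and slopes can be computed in polynomial time; see Narayanan (1991).

Let $\lambda_0\ge0$ be the breakpoint at which the slope passes from a value greater than $-r$ to a value at most $-r$. At $\lambda_0$ there is a minimizer with fewer than $r$ parts. At every $\lambda\ge\lambda_0$ there is one with at least $r$ parts.

Set $\lambda=\max\{a,\lambda_0\}$. If $\lambda=0$, then $a\le0$ and the edges of positive weight form a graph on $V$ with at least $r$ components. Grouping these into $r$ parts solves (5.1). So assume $\lambda>0$, and define the *excess* of a partition by

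$$\operatorname{ex}(\mathcal P)=\frac{x(\delta(\mathcal P))-\lambda|\mathcal P|-L(\lambda)}{\lambda}.$$

The next proof keeps the lightest parts of a minimizer, as in the $k$-cut approximations of Barahona (2000) and Ravi and Sinha (2008).

**LEMMA 5.2.** *Every optimal solution $\mathcal P$ of (5.1) has $\operatorname{ex}(\mathcal P)\le\max\{q-1,\,2r-3\}$.*

PROOF. Let $\mathcal Q$ attain $L(\lambda)$ and have at least $r$ parts.

Suppose that $\lambda=a$. Merging two parts increases the excess by at most 1, and at most $q-1$ merges make $\mathcal Q$ feasible for (5.1). Since $\mathcal P$ has the least excess among the feasible partitions, $\operatorname{ex}(\mathcal P)\le q-1$.

Suppose now that $\lambda=\lambda_0>a$. Since $L(\lambda)\le-\lambda$, we have $\sum_{S\in\mathcal Q}d(S)\le2\lambda|\mathcal Q|$. Keep the $r-1$ parts of $\mathcal Q$ with the smallest $d$-values and merge the others. This gives a partition $\mathcal R$ with $r$ parts and $x(\delta(\mathcal R))\le2\lambda(r-1)$. Some minimizer has fewer than $r$ parts, so $L(\lambda)\ge-\lambda(r-1)$. Therefore

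$$\operatorname{ex}(\mathcal R)\le2(r-1)-r+(r-1)=2r-3.$$

Finally, the optimality of $\mathcal P$ and $|\mathcal P|\ge r$ give

$$x(\delta(\mathcal P))-x(\delta(\mathcal R))\le a(|\mathcal P|-r)\le\lambda(|\mathcal P|-r).$$

Thus $\operatorname{ex}(\mathcal P)\le\operatorname{ex}(\mathcal R)$. □

**6. Trees for partitions of small excess.** In this section a tree is any spanning tree of the complete graph on $V$. It *fits* a partition if every part induces a subtree.

Karger (2000), Thorup (2008) and Chekuri et al. (2020) used tree packings to find a tree that crosses a minimum cut or $k$-cut few times. Chandrasekaran and Sagar (2026) use a random tree that fits a minimizer of $L(\lambda)$, whatever its number of parts. We follow the same principle, but we need a deterministic list that serves all partitions of bounded excess.

**LEMMA 6.1.** *Given a rational $\lambda>0$ and an integer $c\ge1$, one can list at most $(m+1)n^{3c}$ trees so that every partition of excess at most $c$ is fitted by one of them. The time is $n^{O(c)}$ times a polynomial in the input length.*

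PROOF. Let $\rho$ be the rank function of the graphic matroid of $G$, and let $K$ be the convex hull of the incidence vectors of its forests. By the polymatroid theorem of Edmonds (1970), for $z\ge0$,

$$\max\{y(E)\mid y\in K,\ y\le z\}=\min\{\rho(R)+z(E\setminus R)\mid R\subseteq E\}.$$

A maximizer can be found in polynomial time; see Cunningham (1985) or Baïou et al. (2000, §4). Let $y$ be a maximizer for $z=x/\lambda$.

If $\mathcal Q$ is the partition into the components of $(V,R)$, then $\rho(R)=n-|\mathcal Q|$ and $\delta(\mathcal Q)\subseteq E\setminus R$. Hence

$$y(E)\ge n+L(\lambda)/\lambda.$$

Linear functions can be optimized over $K$ in polynomial time. So the algorithmic Carathéodory theorem of Grötschel et al. (1988, §6.5) writes $y$, in polynomial time, as a convex combination of at most $m+1$ forests $F_i$. Extend each $F_i$ to a tree $T_i$. List all trees that, for some $i$, have at most $c$ edges outside $T_i$. Such a tree is reached from $T_i$ by at most $c$ edge exchanges, so there are at most $n^{3c}$ for each $i$.

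Let $\operatorname{ex}(\mathcal P)\le c$. Then

$$y(E\setminus\delta(\mathcal P))\ge n+\frac{L(\lambda)-x(\delta(\mathcal P))}{\lambda}\ge n-|\mathcal P|-c.$$

So some $F_i$ has at least $n-|\mathcal P|-c$ edges inside the parts of $\mathcal P$. A forest whose components are the parts of $\mathcal P$ has $n-|\mathcal P|$ edges, and we obtain one by adding at most $c$ new edges to these. Since $T_i$ is connected, this forest extends to a tree using edges of $T_i$ only. That tree fits $\mathcal P$ and is on the list. □

On a fixed tree, (5.1) becomes a problem about subsets, and the following result applies.

**THEOREM 6.2** (Nägele, Sudakov and Zenklusen 2019, Theorem 1.1). *Let $q$ be a prime power, and let $f$ be an integer-valued submodular function on the subsets of an $N$-element set, given by a value oracle. Then $f$ can be minimized over the sets whose cardinality has a prescribed residue modulo $q$ in deterministic time $N^{2q+O(1)}$.*

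**THEOREM 6.3.** *If $q$ is a prime power, problem (5.1) can be solved deterministically in time $n^{O(q+r)}$ times a polynomial in the input length.*

PROOF. Choose $\lambda$ as in §5, where the case $\lambda=0$ was settled. Apply Lemma 6.1 with $c=\max\{q-1,2r-3\}$. By Lemma 5.2, some tree on the list fits an optimal solution.

Let $T'$ be a listed tree. For $A\subseteq E(T')$, let $\mathcal P_A$ be the partition into the components of $T'-A$. These are exactly the partitions that $T'$ fits, and $|\mathcal P_A|=|A|+1$.

An edge $e$ of $G$ belongs to $\delta(\mathcal P_A)$ if and only if $A$ meets the path of $T'$ between the ends of $e$. The indicator of meeting a fixed set is submodular, and $x\ge0$. Therefore

$$g(A)=x(\delta(\mathcal P_A))-a(|A|+1)$$

is submodular. It becomes integer-valued after multiplication by a common denominator of the data.

The partition $\mathcal P_A$ is feasible for (5.1) if and only if $A$ is a disjoint union $A_0\cup B$ with $|A_0|=r-1$ and $|B|\equiv0\pmod q$. For each listed tree and each of the at most $n^{r-1}$ choices of $A_0$, use Theorem 6.2 to minimize $g(A_0\cup B)$ over these sets $B$. All partitions found are feasible, and the best of them is optimal. □

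PROOF OF THEOREM 1.5. The reduction in §5 produces at most $qn$ instances of (5.1), each with $r\le q+1$, and Theorem 6.3 solves them. If $qa$ is an integer, then $\beta(p)=\lceil ap+b\rceil$ satisfies $\beta(p+q)=\beta(p)+qa$, so (1.6) holds with equality. □

The reduction to submodular minimization works for every $q$. The prime-power hypothesis enters only through Theorem 6.2.

**7. Related problems.** Baïou et al. (2000, §7) minimize the ratio $(x(\delta(\mathcal P))+a)/(|\mathcal P|+b)$, for $b>-2$ and $|\mathcal P|\ge2$, through at most $n$ instances of (1.2). By Theorem 1.3, this now takes $O(n^2\log n)$ minimum cuts instead of $O(n^4)$.

Next we let the denominator in (1.4) vary. The construction adapts the reduction from the clique problem to the $k$-cut problem of Downey et al. (2003).

**THEOREM 7.1.** *Let $a=1/q$, where $q$ is a power of 2 given in the input together with $G$ and rational $x$ and $b$. Deciding whether $x$ violates an inequality (1.4) is NP-complete. Unless the Exponential Time Hypothesis fails, it cannot be decided in time $F(q)\,\ell^{o(q)}$ for any computable function $F$, where $\ell$ is the input length.*

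PROOF. A violating partition is a certificate, so the problem is in NP. Let $H$ be a simple graph with $N$ nodes, in which we seek a clique of size $t$, with $2\le t\le N$. Take the power $q$ of 2 with $t<q\le2t$, and set

$$b=-t/q,\qquad D=(2t+1)N,\qquad C=tD-\binom t2+1.$$

Note that $0<C\le tD$. Form $G$ by adding a node $z$ adjacent to all nodes of $H$. Put $w(e)=1$ for the edges of $H$ and $w(zv)=D-\deg_H(v)$, and let $x=w/C$.

Consider a partition $\mathcal P$ with $p$ parts. Let $s\ge p-1$ be the number of nodes outside the part containing $z$, and let $j=\lceil(p-t)/q\rceil$. Inequality (1.4) reads $w(\delta(\mathcal P))\ge jC$, and it holds if $j\le0$.

Let $j\ge1$. Then $p-1\ge t+(j-1)q$, so $s\ge jt+j-1$. Unless $j=1$ and $s=t$, it follows that $s\ge j(t+\tfrac12)$. In that case

$$w(\delta(\mathcal P))\ge s(D-N)\ge j(t+\tfrac12)\,2tN=jtD\ge jC.$$

So a violating partition consists of $t$ singletons from $H$ and one part containing $z$. For a partition of this form, $j=1$ and $w(\delta(\mathcal P))=tD-\mu$, where $\mu$ is the number of edges of $H$ among the $t$ singletons. This is less than $C$ exactly when $\mu=\binom t2$.

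Thus a violated inequality exists if and only if $H$ has a clique of size $t$, which proves NP-completeness. Chen et al. (2006) showed that, under the Exponential Time Hypothesis, the clique problem has no algorithm with running time $F(t)N^{o(t)}$. Since $t<q\le2t$, the second statement follows. □

**8. Applications.** We return to three families surveyed by Baïou et al. (2000, §8).

The incidence vector of a $k$-edge connected spanning subgraph satisfies

$$x(\delta(\mathcal P))\ge\left\lceil\frac{k|\mathcal P|}{2}\right\rceil. \tag{8.1}$$

For odd $k$, solving the unrounded problem can miss a violation. Take a triangle with weights $k/2$, $k/2$ and $k/2+1/4$. The unique minimizer of $x(\delta(\mathcal P))-k|\mathcal P|/2$ over $|\mathcal P|\ge2$ has two parts and satisfies (8.1), whereas the partition into singletons violates it. Theorem 1.5 with $q=2$ finds a most violated inequality (8.1) in polynomial time, even when $k$ is part of the input.

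For $k$-node connected subgraphs, Grötschel et al. (1992) delete a set $Z$ of at most $k-2$ nodes and impose (8.1) on $G-Z$, with $k-|Z|$ in place of $k$. The method of Baïou et al. applies when $k-|Z|$ is even. For a given $Z$, Theorem 1.5 covers the odd case as well. For fixed $k$ the sets $Z$ can be enumerated, so the whole family is separable in polynomial time.

Finally, the inequalities of Chopra (1994) have right-hand side $\lceil k/2\rceil|\mathcal P|-1$. For $k\ge3$ they belong to the case $b>-a$, and Theorem 1.3 separates them with $O(n\log n)$ minimum cuts.
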